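\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\MMM}{\mathcal{M}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Eval}{\mathsf{Eval}}
\newcommand{\Inv}{\mathsf{Inv}}
\newcommand{\Valid}{\mathsf{Valid}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPP}{\mathsf{BPP}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Is Cryptography Necessary for\\ Deterministic Adaptive Data Analysis?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
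\maketitle

\begin{abstract}
In Adaptive Data Analysis (ADA), a mechanism holding $n$ i.i.d.\ samples must estimate the means of $k$ adaptively chosen queries. With private randomness, the best possible $k$ is $\Theta(n^2)$. Cohen, Kaplan, Mansour, Sapir, Stemmer, and Tsfadia recently showed that an unbounded analyst defeats any deterministic mechanism within $O(n\log n)$ queries, whereas a pseudorandom generator restores the quadratic bound against efficient analysts. It was not known whether this use of cryptography is needed, or whether any hardness assumption is needed at all.

We prove that an efficient deterministic mechanism can answer $\Omega(n^2)$ queries from efficient analysts \emph{if and only if one-way functions exist} (both in the infinitely-often sense). The same holds for mechanisms with $o(n^2)$ random bits. We also show that this equivalence is tied to the optimal rate: relative to an oracle, there are no one-way functions, and yet an efficient deterministic mechanism answers $n^2/\polylog n$ queries. Finally, some hardness is needed for every rate above $n\log n$: if $\NP\subseteq\BPP$, then every efficient deterministic mechanism is defeated by an efficient analyst within $O(n\log n)$ queries.
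\end{abstract}

\section{Introduction}

A sample of size $n$ suffices to estimate the means of exponentially many bounded functions, as long as these functions are chosen in advance. The guarantee is lost when each function is chosen after seeing the earlier estimates. \emph{Adaptive Data Analysis (ADA)}~\cite{DFH15a,HU14} asks how much of it can be recovered. A mechanism receives $n$ independent samples from an unknown distribution $\PP$. An analyst submits queries $q$ with values in $[0,1]$, one at a time, and each answer should be close to $q(\PP)=\E_{x\sim\PP}[q(x)]$. Over large domains and at constant accuracy, adding noise to the empirical mean supports $\Omega(n^2)$ queries~\cite{BNS16,DK22}, and no mechanism supports more than $O(n^2)$~\cite{SU15}.

Cohen et al.~\cite{CKM26} asked whether the noise is needed, and found that it depends on the analyst. An unbounded analyst defeats any deterministic mechanism within $O(n\log n)$ queries. Against efficient analysts, on the other hand, a deterministic mechanism can extract a seed from its sample, expand it with a cryptographic pseudorandom generator, and answer $\tilde\Omega(n^2)$ queries.

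Actual analysts are efficient, and for them this leaves a basic question open. The attack of~\cite{CKM26} manipulates distributions over exponentially long truth tables. To our knowledge, the best efficient attack on general deterministic mechanisms is still the $O(n^2)$ attack that applies to all mechanisms. It was therefore conceivable that some deterministic rule, with an unconditional proof, matches the best randomized mechanism against every efficient analyst. After all, the definition of ADA asks only for accuracy and never for secrecy, and ordinary derandomization follows from assumptions that are not known to imply cryptography~\cite{IW97}. Is cryptography necessary for removing the randomness from ADA?

\subsection{Our Contributions}

We say that a mechanism \emph{supports} $k$ queries if, against every efficient analyst, all $k$ answers have error at most $0.1$ with probability at least $9/10$ (Definition~\ref{def:game}).

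\paragraph{Main result: An equivalence with one-way functions.}
We show that matching randomized mechanisms up to a constant factor is exactly as hard as constructing a one-way function.

\begin{theorem}\label{thm:main}
The following statements are equivalent.
\begin{enumerate}
\item Infinitely-often one-way functions exist.
\item For some constant $c>0$, an efficient deterministic mechanism supports $cn^2$ queries infinitely often.
\item For some constant $c>0$, an efficient mechanism that uses $o(n^2)$ random bits supports $cn^2$ queries infinitely often.
\end{enumerate}
\end{theorem}

Thus any efficient mechanism with optimal sample complexity and $o(1)$ random bits per query yields one-way functions. The new implication is $(3)\Rightarrow(1)$, proved in Section~\ref{sec:owf}. The implication $(1)\Rightarrow(2)$ is the observation of~\cite{CKM26}, applied to the mechanism of Dagan and Kur~\cite{DK22}; see Appendix~\ref{app:positive}.

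\paragraph{A separation just below the optimal rate.}
One might expect Theorem~\ref{thm:main} to extend to $n^{1.01}$ queries, or at least to $n^{1.99}$. We show that no relativizing proof extends it even by a polylogarithmic factor.

\begin{theorem}\label{thm:oracle}
There is an oracle relative to which infinitely-often one-way functions do not exist, and an efficient deterministic mechanism supports $n^2/\polylog n$ queries.
\end{theorem}

Our proof of Theorem~\ref{thm:main} relativizes. Hence, relative to this oracle, the best deterministic rate is at least $n^2/\polylog n$ but is not $\Omega(n^2)$. The mechanism, given in Section~\ref{sec:oracle}, does not rest on any single hard problem. Instead, it turns each successful attempt at overfitting into a harder problem for the analyst.

\paragraph{Some hardness is always needed.}
We also make the attack of~\cite{CKM26} run in polynomial time with an $\NP$ oracle.

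\begin{theorem}\label{thm:np}
For every efficient mechanism that uses $b\le\poly(n)$ random bits, there is a polynomial-time analyst with an $\NP$ oracle that forces an error greater than $0.1$ within $O(n\log n+b)$ queries, with probability $1-o(1)$. In particular, if an efficient deterministic mechanism supports $\omega(n\log n)$ queries, then $\NP\not\subseteq\BPP$.
\end{theorem}

\begin{remark}
The qualifier ``infinitely often'' in Theorem~\ref{thm:main} arises because we compose several inverters, which must all succeed for the same $n$. This is a known limitation of such arguments (see, e.g.,~\cite{CLV26}), and we do not remove it. We work with uniform algorithms and efficiently samplable distributions. This only strengthens our attacks, but Theorem~\ref{thm:oracle} makes no claim about non-uniform analysts or non-uniformly computable one-way functions.
\end{remark}

\subsection{Technical Overview}

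\subsubsection{A first attempt, and why it fails}
Let $\PP$ be uniform over $N=O(n)$ points known to the analyst. A deterministic mechanism then has a short secret, namely the indices of its sample points. The attack of~\cite{CKM26} tracks the secrets that are consistent with the transcript, and repeatedly asks a query on which they disagree. In Section~\ref{sec:np} we replace its truth tables by small circuits, after which the attack only needs to sample consistent secrets. An $\NP$ oracle can do this, which gives Theorem~\ref{thm:np}.

If there are no one-way functions, we can sample preimages of any efficient function~\cite{IL89}. It is tempting to apply this to the function that maps the secret to the transcript. However, the transcript of round $t$ is computed using the inverters of all earlier rounds. Each level may raise the running time to a constant power, so we can afford only a constant number of levels, whereas the attack has $n\log n$ rounds.

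\subsubsection{An attack with a constant number of inversions}
We start instead from the fingerprinting attack of~\cite{SU15}, which needs no inversion. Run it for $K$ rounds, suspending any point whose correlation with the answers exceeds roughly $\sqrt K$. Accuracy forces the total \emph{influence} of the sample points on the answers to be $\Omega(K)$. Because of the suspensions, roughly $\sqrt K$ different points must then have influence $\Omega(K/n)$. When $K\ll n^2$, the observed correlations cannot identify these points, since they fluctuate by $\sqrt K\gg K/n$.

The key observation is that a short secret makes most answers predictable, and subtracting the prediction removes most of the fluctuation. With a secret of $H$ bits, the transcript determines each influence up to $\sqrt H$ instead of $\sqrt K$. The analyst never has to compute this estimate. Its existence implies that \emph{one} random secret consistent with the transcript shares roughly $\sqrt K$ new points with the true sample. So the analyst inverts once, discards all the points it finds, and repeats. This exhausts the sample after roughly $n/\sqrt K$ inversions and $n\sqrt K$ queries. Taking $K$ to be a small constant times $n^2$ gives Theorem~\ref{thm:main}.

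\subsubsection{Forcing the analyst to invert many times}
The mechanism of Theorem~\ref{thm:oracle} has $\log n$ \emph{layers}, and it moves to the next layer whenever the current one is overfit. The oracle grants full knowledge of layer $\ell$ at a cost of $n^\ell$, so an efficient analyst can break only a constant number of layers. The difficulty is that the deep layers should not themselves be one-way functions. We therefore let layer $\ell+1$ be evaluated only upon presenting an \emph{exceptional} interaction with layer $\ell$. This notion must have two properties.
\begin{enumerate}
\item[(1)] An algorithm that chooses the secret of the layer, but can only evaluate the layer, cannot find an exceptional interaction.
\item[(2)] An analyst that knows the entire layer, but not its secret, cannot overfit without producing an exceptional interaction.
\end{enumerate}
An algorithm that knows the sample can overfit trivially, so we need a statistical trace of \emph{how} the overfitting came about. Our layer rounds a randomly weighted mean of the sample, using offsets that evaluation does not reveal. In case (1), the queries are essentially independent of these offsets. In case (2), a change of measure shows that learning the weights in $n^2/\polylog n$ rounds leaves a detectable correlation with the offsets. The weights are spread over many scales, so that overfitting is impossible without learning about them.

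\subsection{Other Related Works}
Cryptography has mostly appeared in ADA on the side of the analyst, who encrypts its queries~\cite{HU14,SU15,NST23}. Here it is the mechanism that needs it. The closest result of this kind that we know of is due to Naor and Yogev~\cite{NY15}: non-trivial Bloom filters that withstand efficient adaptive adversaries exist if and only if one-way functions exist. They build on the learning algorithm of Naor and Rothblum~\cite{NR06}, from which we borrow the idea that a process with a short secret is usually predictable. Prediction alone does not defeat an ADA mechanism, which can detect overfitting and switch to fresh data. Theorem~\ref{thm:oracle} shows that this difference is inherent.

Our attacks use the threshold queries and common points of~\cite{CKM26}, and the fingerprinting scores of~\cite{Tar03,SU15} in the form given in~\cite{BSU17}. Oracles with average-case hardness but no one-way functions were studied by Wee~\cite{Wee06}, and limiting the depth of nested inversions is central to~\cite{HHRS07}. Rounding with a shared random offset comes from replicability~\cite{ILPS22}, and using a holdout to decide when to switch samples comes from~\cite{DFH15a}.

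\section{Preliminaries}

\begin{definition}[The ADA game]\label{def:game}
On input $1^n$, the analyst chooses a dimension $d$ and a circuit that samples a distribution $\PP$ over $\{0,1\}^d$. The mechanism receives only a sample $S\sim\PP^n$. In each of $k$ rounds, the analyst sends a circuit $q:\{0,1\}^d\to[0,1]$, and the mechanism returns an answer $a$. The answer is \emph{valid} if $|a-q(\PP)|\le0.1$.

An analyst is \emph{efficient} if it runs in probabilistic time $\poly(n)$. A mechanism is \emph{efficient} if it runs in time polynomial in the length of everything it has received. A mechanism \emph{supports $k(n)$ queries} if, for every efficient analyst and all sufficiently large $n$, all $k(n)$ answers are valid with probability at least $9/10$. It does so \emph{infinitely often} if, for every efficient analyst, this holds for infinitely many $n$.
\end{definition}

The number $b=b(n)$ of random bits of a mechanism is assumed to be efficiently computable. A polynomial-time function is \emph{infinitely-often one-way} if, for every efficient algorithm and every polynomial $p$, there are infinitely many input lengths $\ell$ on which the algorithm inverts it with probability below $1/p(\ell)$. We use the following two results.

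\begin{lemma}[\cite{IL89}]\label{lem:IL}
Suppose that infinitely-often one-way functions do not exist. For every polynomial-time function $f$ and polynomial $p$, there is a probabilistic polynomial-time algorithm $I$ such that, for all large $\ell$ and uniform $x\in\{0,1\}^\ell$, the pairs $(x,f(x))$ and $(I(1^\ell,f(x)),f(x))$ are within total variation distance $1/p(\ell)$.
\end{lemma}

\begin{lemma}[\cite{JVV86,BGP00}]\label{lem:JVV}
Given a satisfiable circuit, a polynomial-time algorithm with an $\NP$ oracle can sample a uniformly random satisfying assignment, up to exponentially small error in total variation.
\end{lemma}

As observed in~\cite{CKM26}, a short seed can be taken from the sample. We prove the following version in Appendix~\ref{app:positive}; it holds relative to any oracle.

\begin{lemma}\label{lem:extract}
Suppose that an efficient mechanism uses at most $n/2$ sample points and $o(n)$ random bits. Then there is an efficient deterministic mechanism on $n$ points whose failure probability, against each analyst, is larger by at most $0.01+o(1)$.
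\end{lemma}

\section{An Attack with an NP Oracle}\label{sec:np}

\subsection{The distribution and the queries}\label{sec:setup}
The following setup is shared with Section~\ref{sec:owf}. Let $N$ be a power of two. The analyst draws independent uniform keys $R_1,\dots,R_N\in\{0,1\}^\ell$, and lets $\PP$ be uniform over the points $(i,R_i)$. For $v\in\{0,1\}^N$ and masks $u=(u_1,\dots,u_N)\in(\{0,1\}^\ell)^N$, let $\Enc(v;u)$ be the query
\[
q(i,x)=\ip{x}{u_i}\oplus c_i,\qquad\text{where } c_i=v_i\oplus\ip{R_i}{u_i},
\]
with inner products taken modulo $2$. Its circuit is built from $(u,c)$ alone, and $q(\PP)=\frac1N\sum_i v_i$.

The \emph{secret} $\sigma$ of the mechanism consists of the $n$ indices of its sample points and its $b$ random bits. It is a uniform string of
\[
H=n\log_2N+b
\]
bits, independent of the keys. We write $i\in\sigma$ if $i$ is one of these indices. The \emph{response bit} of an answer $a$ is $\one\{a\ge1/2\}$. Our analysts use only the response bits.

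The analyst's decisions depend on all the keys, so the queries may leak information about them. The next lemma shows that a bounded leak does not help in reading $v_i$ without $R_i$. It is a form of the extraction property of the inner product~\cite{CG88}.

\begin{lemma}\label{lem:mask}
Let $\mathcal G$ be a family of at most $2^{\ell/2}$ functions $g:\{0,1\}^\ell\times\{0,1\}\to[0,1]$. For independent uniform $R,x\in\{0,1\}^\ell$,
\[
\E_R\max_{g\in\mathcal G}\Bigl|\E_x\bigl[g(x,1\oplus\ip Rx)-g(x,\ip Rx)\bigr]\Bigr|\le2^{-\ell/4}.
\]
\end{lemma}
\begin{proof}
The inner expectation is the Fourier coefficient at $R$ of $x\mapsto g(x,1)-g(x,0)$. By Parseval's identity, its mean square over $R$ is at most $2^{-\ell}$. Sum over $\mathcal G$ and take a square root.
\end{proof}

\subsection{The attack, proof of Theorem~\ref{thm:np}}
Let $N$ be the least power of two that is at least $64n$, and set $k=4H+1$ and $\ell=8Nk$. A secret \emph{survives} if it reproduces all response bits so far. The analyst knows the keys and the mechanism, so it can test survival in polynomial time, and can sample survivors by Lemma~\ref{lem:JVV}. Let $\mu(q)$ be the fraction of survivors whose response bit on the next query $q$ is $1$. The \emph{cost} of $q$ is the largest fraction of the survivors that can remain after a valid answer to $q$. It is determined by $\mu(q)$ and $q(\PP)$. In each round, the analyst does the following.
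\begin{enumerate}
\item By sampling, find a set $C\subseteq[N]$ that includes every index appearing in more than a $0.1$ fraction of the survivors, and no index appearing in less than a $0.08$ fraction. Note that $|C|\le n/0.08\le N/5$.
\item Let $v^0=0,v^1,\dots,v^m$ be obtained by turning on the coordinates outside $C$ one by one. Draw $nN$ candidates $\Enc(v^j;u)$, each with fresh uniform $j$ and $u$.
\item Estimate the cost of each candidate to within $0.05$, and send one with the smallest estimate.
\end{enumerate}
With polynomially many samples, all estimates are correct with probability $1-o(1)$.

\paragraph{Secrets that omit an index do not notice it.}
Let $\mu^{-i}(q)$ be defined like $\mu(q)$, but among the survivors that omit $i$ (and as $0$ if there are none). Fix a round, an index $i$, the keys other than $R_i$, and the masks of all earlier candidates. Given $v_{-i}$, define
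\[
g(u_i,c_i)=\Pr_{u_{-i}}\bigl[\mu^{-i}(q)\ge0.6\bigr],
\]
where $q$ encrypts $v_{-i}$ outside $i$ and has $(u_i,c_i)$ in position $i$. This function is determined by $v_{-i}$ together with the chosen candidate, the vector $c$, and the response bit of each earlier round. These take at most $4Nk=\ell/2$ bits. By Lemma~\ref{lem:mask}, Markov's inequality, and a union bound, the following holds with probability $1-o(1)$: in every round, for every $i$ and $v$, flipping $v_i$ changes $\Pr_u[\mu^{-i}(\Enc(v;u))\ge0.6]$ by at most $1/(2N)$. Assume that it holds.

\paragraph{Many candidates have low cost.}
For $q=\Enc(v^j;u)$ with uniform $u$, let $a_j=\Pr[\mu(q)\ge0.7]$ and $e_j=\Pr[0.5\le\mu(q)<0.7]$. If $v^j$ and $v^{j+1}$ differ at $i$, then $i\notin C$, so $|\mu-\mu^{-i}|\le0.1$. Thus $\mu\ge0.7$ implies $\mu^{-i}\ge0.6$, which implies $\mu\ge0.5$. It follows that $a_{j+1}\le a_j+e_j+1/(2N)$, and summing gives
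\[
a_0+\sum_{j<m}e_j+(1-a_m)\ge\frac12 .
\]
Each event counted on the left implies cost at most $0.7$, because a valid answer has response bit $0$ for $v^0$ and response bit $1$ for $v^m$. So a random candidate has cost at most $0.7$ with probability at least $1/(4N)$. Except with probability $e^{-n/4}$, the query sent therefore has cost at most $0.8$.

If this happens in all rounds and all answers are valid, then at most $2^H\cdot0.8^k<1$ secrets survive. This is impossible, as the true secret survives. Finally, if $\NP\subseteq\BPP$, then the oracle can be simulated efficiently with negligible error. \qed

\section{One-Way Functions Are Necessary for the Optimal Rate}\label{sec:owf}

We now prove the implication $(3)\Rightarrow(1)$ of Theorem~\ref{thm:main}, in the following form.

\begin{theorem}\label{thm:attack}
Suppose that infinitely-often one-way functions do not exist. Let $c>0$, and let $\MMM$ be an efficient mechanism that uses $o(n^2)$ random bits. There is an efficient analyst that, for all large $n$, forces an invalid answer within $cn^2$ Boolean queries with probability at least $9/10$. It uses dimension $n^2+O(\log n)$.
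\end{theorem}

\subsection{The attack}
Fix a sufficiently large integer constant $L\ge1/c$. We use the setup of Section~\ref{sec:setup}, where $N$ is the least power of two that is at least $100L^5n$, and
\[
\ell=n^2,\qquad K=\lfloor n^2/L^6\rfloor,\qquad \theta=n/L^2 .
\]
Note that $H=o(n^2)$ and $\theta^2/K\ge L^2$. The analyst keeps a set $A\subseteq[N]$ of discarded indices, initially empty. It runs $L^5$ phases of $K$ rounds each, for a total of at most $cn^2$ queries. Phase $j$ is as follows.
\begin{enumerate}
\item Set the score $U_i$ of every $i\in[N]$ to zero. An index is \emph{active} while $i\notin A$ and $|U_i|\le\theta$.
\item For $t=1,\dots,K$:
\begin{enumerate}
\item Draw $\omega_t=(p,v,u)$, where $p$ is a uniform multiple of $2^{-n}$ in $[0,1)$, the bits $v_1,\dots,v_N$ are independent with mean $p$, and $u$ is uniform.
\item Send $\Enc(v';u)$, where $v'_i=v_i$ for active $i$, and $v'_i=0$ otherwise.
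\item Given the response bit $\beta_t$, add $\beta_t(v_i-p)$ to $U_i$ for each active $i$.
\end{enumerate}
\item Apply an inverter $I_j$ to the current view to obtain a secret $\sigma'$, and add its indices to $A$.
\end{enumerate}
The \emph{view} consists of all coins that the analyst has tossed so far, including the keys and the coins of earlier inverters, and all response bits. Once $I_1,\dots,I_{j-1}$ are fixed, the view at the end of Step~2 of phase $j$ is a polynomial-time function of $\sigma$ and these coins. Let $I_j$ be the inverter that Lemma~\ref{lem:IL} provides for this function, with error $1/n$. There are constantly many phases, so the analyst is efficient. At all times, $|A|\le L^5n\le N/100$.

\subsection{Influences}
Fix a phase, and let $X_t$ be the view before its $t$-th round. For any secret $\sigma$, let $\beta_t(\sigma,\omega)$ be the response bit of $\MMM$ with secret $\sigma$, when it receives the actual past queries followed by the query formed from $\omega$. Define the \emph{influence} of $i$ by
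\[
V_{t,i}(\sigma)=\E_{\omega=(p,v,u)}\bigl[\beta_t(\sigma,\omega)(v_i-p)\bigr],
\qquad V_i(\sigma)=\sum_{t=1}^KV_{t,i}(\sigma).
\]
These are functions of $\sigma$ and the view, and $V_{t,i}=0$ when $i$ is inactive. From now on, $\sigma$ is the true secret. Given $(\sigma,X_t)$, the increment of $U_i$ in round $t$ lies in $[-1,1]$ and has mean $V_{t,i}(\sigma)$. Writing $U_{t,i}$ for the score after round $t$, the maximal form of Azuma's inequality gives
\begin{equation}\label{eq:azuma}
\Pr\Bigl[\max_{t}\Bigl|U_{t,i}-\sum_{t'\le t}V_{t',i}(\sigma)\Bigr|\ge x\Bigr]\le2e^{-x^2/(2K)} .
\end{equation}

\begin{lemma}[Only sample points have influence]\label{lem:outside}
$\E\sum_{i\notin\sigma}\sum_t|V_{t,i}(\sigma)|=o(1)$.
\end{lemma}
\begin{proof}
Fix $t$, the secret $\sigma$, an index $i\notin\sigma$, the keys other than $R_i$, and the triples $\omega$ of all earlier rounds of all phases. Let $g(u_i,c_i)$ be the expectation, over $(p,v_{-i},u_{-i})$, of $p(1-p)$ times the response bit when position $i$ of the next query is $(u_i,c_i)$. If $i$ is active, then
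\[
V_{t,i}(\sigma)=\E_{u_i}\bigl[g(u_i,1\oplus\ip{R_i}{u_i})-g(u_i,\ip{R_i}{u_i})\bigr].
\]
Given the earlier bits $c_i$ and the set $A$ of each phase, one can replay all earlier queries, responses, and scores without $R_i$, and hence compute $g$. This information takes at most $n^2/L+L^5N\le\ell/2$ bits. By Lemma~\ref{lem:mask}, $\E|V_{t,i}(\sigma)|\le2^{-\ell/4}$. Now sum over $i$ and $t$.
\end{proof}

Let $\Valid$ be the event that all answers in all phases are valid.

\begin{lemma}[Accuracy forces influence]\label{lem:fingerprint}
For large $n$, $\ \E\sum_i|V_i(\sigma)|\ge0.1K\,(\Pr[\Valid]-0.01)$.
\end{lemma}
\begin{proof}
Fix $(\sigma,X_t)$, and let $G(p)=\E[\beta_t(\sigma,\omega)\mid p]$. This is a polynomial in $p$, with $|G'|\le N$ and $|G''|\le2N^2$ on $[0,1]$. Differentiating the product measure gives $\E[\beta_t\sum_i(v_i-p)\mid p]=p(1-p)G'(p)$. Integration by parts gives $\int_0^1p(1-p)G'(p)\,dp=\int_0^1(2p-1)G(p)\,dp$. Passing to the grid of values of $p$ costs $O(N^22^{-n})$. Hence, with $p_t$ denoting the bias drawn in round $t$,
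\begin{equation}\label{eq:fp}
\sum_iV_{t,i}(\sigma)=\E\bigl[(2p_t-1)\beta_t\mid\sigma,X_t\bigr]\pm O(N^22^{-n}).
\end{equation}

Next we show that few indices are inactive. By Lemma~\ref{lem:outside}, with probability $1-o(1)$ we have $\sum_t|V_{t,i}(\sigma)|\le1$ for all $i\notin\sigma$. The score of such an index can leave $[-\theta,\theta]$ only if the event in~\eqref{eq:azuma} occurs with $x=\theta/2$. By Markov's inequality, this happens for more than $N/100$ indices with probability at most $200e^{-L^2/8}\le0.005$. Otherwise, counting also $A$ and the sample, at most $0.03N$ indices are inactive. Moreover, with probability $1-o(1)$, the average of $v$ is within $0.01$ of $p_t$ in every round.

When these events and $\Valid$ hold, each answer is within $0.14$ of $p_t$. Thus $\beta_t=1$ if $p_t>0.7$, and $\beta_t=0$ if $p_t<0.3$. So $(2p_t-1)\beta_t\ge h(p_t)$, where
\[
h(p)=(2p-1)\cdot\one\{p\in[0.3,0.5]\cup(0.7,1]\},\qquad\int_0^1h(p)\,dp=0.17 .
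\]
With probability $1-o(1)$, Hoeffding's inequality gives $\sum_th(p_t)\ge0.16K$, and Azuma's inequality with~\eqref{eq:fp} gives $\sum_iV_i(\sigma)\ge\sum_t(2p_t-1)\beta_t-0.01K$. Therefore $\sum_iV_i(\sigma)\ge0.1K$ with probability at least $\Pr[\Valid]-0.01$.
\end{proof}

\subsection{The view determines the influences}
Let $\sigma'$ be drawn from the conditional distribution of $\sigma$ given the final view $X_{K+1}$, independently of $\sigma$. This is the only place where we use the bound on the mechanism's randomness.

\begin{lemma}\label{lem:determined}
For every $i\in[N]$, $\ \E|V_i(\sigma)-V_i(\sigma')|\le2\sqrt H$.
\end{lemma}
\begin{proof}
Let $\bar\beta_t(\omega)=\E[\beta_t(\sigma,\omega)\mid X_t]$ and $\bar V_{t,i}=\E[V_{t,i}(\sigma)\mid X_t]$. Writing $\omega_t=(p_t,v_t,u_t)$, define
\[
D_t=\bigl(\beta_t-\bar\beta_t(\omega_t)\bigr)(v_{t,i}-p_t),\qquad Z=\sum_t\bigl(\bar V_{t,i}+D_t\bigr).
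\]
Then $Z$ is a function of the view. Since $\E[D_t\mid\sigma,X_t]=V_{t,i}(\sigma)-\bar V_{t,i}$, we have
\[
Z-V_i(\sigma)=\sum_t\bigl(D_t-\E[D_t\mid\sigma,X_t]\bigr),
\]
which is a sum of martingale differences. Let $\mathsf H$ denote entropy in bits. Then
\begin{align*}
\E(Z-V_i(\sigma))^2&\le\sum_t\E\bigl(\beta_t-\bar\beta_t(\omega_t)\bigr)^2&&\text{orthogonality}\\
&\le\sum_t\mathsf H(\beta_t\mid X_t,\omega_t)&&\text{a bit's variance is at most its entropy}\\
&=\sum_tI(\sigma;\beta_t\mid X_t,\omega_t)&&\text{$\beta_t$ is a function of $(\sigma,X_t,\omega_t)$}\\
&\le H&&\text{chain rule.}
\end{align*}
The pairs $(\sigma,X_{K+1})$ and $(\sigma',X_{K+1})$ have the same distribution, so the same bound holds for $\sigma'$. The triangle inequality completes the proof.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:attack}}
Let $Y$ be the number of indices outside $A$ that appear in both $\sigma$ and $\sigma'$. Indices in $A$ have no influence, and every final score satisfies $|U_i|\le\theta+1$. Considering separately the indices missing from $\sigma$, those missing from $\sigma'$, and those in both, we obtain
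\begin{align*}
\sum_i|V_i(\sigma)|\le{}&\sum_{i\notin\sigma}|V_i(\sigma)|+\sum_{i\notin\sigma'}|V_i(\sigma')|+\sum_i|V_i(\sigma)-V_i(\sigma')|\\
&+3\theta Y+\sum_i\bigl(|U_i-V_i(\sigma)|-\theta\bigr)_+ .
\end{align*}
The first two sums have expectation $o(1)$ by Lemma~\ref{lem:outside}. The third has expectation at most $2N\sqrt H=o(n^2)=o(K)$ by Lemma~\ref{lem:determined}. By~\eqref{eq:azuma}, the last has expectation at most
\[
N\int_\theta^\infty2e^{-x^2/(2K)}\,dx\le\frac{2NK}{\theta}e^{-L^2/2}\le400L^7e^{-L^2/2}K\le0.001K .
\]

Suppose that $n$ is large and $\Pr[\Valid]\ge0.1$. Then Lemma~\ref{lem:fingerprint} gives $3\theta\,\E Y\ge0.007K$. Since $Y\le n$, replacing $\sigma'$ by the output of $I_j$ changes $\E Y$ by at most $1$. Hence every phase discards at least $n/(500L^4)$ new sample indices in expectation. Over $L^5$ phases this is $Ln/500>n$, a contradiction. \qed

\section{A Nearly Quadratic Mechanism Without One-Way Functions}\label{sec:oracle}

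We now prove Theorem~\ref{thm:oracle}. The notation of this section is independent of the previous two. For sufficiently large $n$, set
\[
\lambda=\lceil\ln n\rceil^3,\qquad J=\lceil10\ln n\rceil,\qquad m=\lfloor n/\lambda^2\rfloor,\qquad H=\lfloor n/\lambda\rfloor,\qquad k=\lfloor m^2/\lambda^8\rfloor,
\]
\[
D=\lambda^2,\qquad u=2\lambda^5/m,\qquad\kappa=\lambda^2/m,\qquad\Gamma=m/\lambda^4 .
\]
A layer uses $m$ sample points and an $H$-bit seed, and answers up to $k=n^2/\polylog n$ queries.

\subsection{A single layer}
A \emph{block} is a list $S=(x_1,\dots,x_m)$ of strings. A \emph{history} is a sequence of at most $k$ query descriptions. A \emph{tape} assigns to each history $h$ an independent variable $\tau_h$ with density $\frac12e^{-|x|}$. A random \emph{table} consists of $2^\lambda$ independent tapes, and of an independent \emph{state} for every block $S$ and seed $\sigma\in\{0,1\}^H$. A state consists of the following independent variables:
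\begin{itemize}
\item a uniformly random choice of one of the tapes;
\item for each history $h$, a variable $\xi_h$ with distribution function $\Phi(x)=1/(1+e^{-x})$;
\item for each $i\in[m]$, the \emph{weight variables} $y_i\sim\mathrm{Unif}[0,J]$ and $\nu_i,\gamma_i,\zeta_i\sim\mathcal N(0,1)$.
\end{itemize}
The \emph{weights} are $w_i=s_i(1+\nu_i+\gamma_i)$, where $s_i=e^{-y_i}$.

A \emph{record} is a tuple $(S,\sigma,q_1,\dots,q_t)$ with $1\le t\le k$. Its \emph{outputs} are computed from the state of $(S,\sigma)$ and the tape chosen by that state. For $j\le t$ and $h=(q_1,\dots,q_j)$, let
\[
\theta_j=\frac{DJ}{m}\sum_{i=1}^mw_iq_j(x_i),\qquad o_j=\lfloor\theta_j+\tau_h+u\xi_h\rfloor,\qquad r_j=\theta_j+\tau_h-o_j .
\]
The output is $o_j$, and the layer's estimate of $q_j(\PP)$ is $o_j/D$. Over the choice of $\xi_h$, the output $o_j$ has probability $g(r_j)$, where $g(r)=\Pr[0\le r+u\xi<1]$. Note that $\sum_{o\in\mathbb Z}g(x-o)=1$ for every $x$.

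\begin{lemma}[Rounding]\label{lem:round}
The function $\ln g$ is $(1/u)$-Lipschitz. Moreover, there are an absolute constant $C\ge1$ and a function $\mu:\mathbb R\to[-1,1]$ such that the following holds. If $r$ has density proportional to $g(r)e^{-|r+c|}$ and $|\varepsilon|\le u$, then
\[
\E\,g(r)^{-1/2}\le e^{Cu}\qquad\text{and}\qquad\E\,\frac{g(r)}{g(r-\varepsilon)}\le\exp\bigl(\varepsilon\mu(c)+C\varepsilon^2/u\bigr).
\]
\end{lemma}
\begin{proof}
We have
\[
g(r)=(1-e^{-1/u})\,\Phi\Bigl(\frac ru\Bigr)\Phi\Bigl(\frac{1-r}u\Bigr),\qquad1-g(r)=\Phi\Bigl(-\frac ru\Bigr)+\Phi\Bigl(\frac{r-1}u\Bigr).
\]
Hence $|(\ln g)'|\le(1-g)/u$ and $|(\ln g)''|\le(1-g)/u^2$, and $1-g$ changes by a factor of at most $e$ over a distance $u$. Also, $\min(g,1-g)\le e^{-|r|/u}+e^{-|r-1|/u}$. Since $g\ge1/2$ on $[1/3,2/3]$, the density of $r$ is $O(g(r)e^{|r|})$, uniformly in $c$. Both $g(1-g)$ and $\sqrt g-g$ are at most $\sqrt{\min(g,1-g)}$. Integrating gives $\E[1-g(r)]=O(u)$ and $\E\,g(r)^{-1/2}=1+O(u)$.

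Let $\mu(c)=\E(\ln g)'(r)$. Integration by parts gives $\mu(c)=\E\operatorname{sign}(r+c)\in[-1,1]$. Let $X=\ln g(r)-\ln g(r-\varepsilon)$. Then $|X|\le1$, and both $X-\varepsilon(\ln g)'(r)$ and $X^2$ are $O(\varepsilon^2(1-g(r))/u^2)$. So $\E e^X\le1+\E X+\E X^2\le1+\varepsilon\mu(c)+O(\varepsilon^2/u)$.
\end{proof}

The points with $y_i\ge J-1$ have such small weights that they act as a holdout. The next lemma relates the weighted mean to the mean of this holdout. Define
\[
\chi(y)=(1-e^{-J})\one\{y\ge J-1\},\qquad a(y)=\int_0^y\bigl(e^{-x}-\chi(x)\bigr)dx,
\]
so that $0\le a\le1$ on $[0,J]$ and $a(0)=a(J)=0$. Let $\chi_i=\chi(y_i)$ and $\psi_i=2s_i+a(y_i)(1+2\nu_i)$.

\begin{lemma}[Weights]\label{lem:weights}
The variable $\Delta_i=w_i-\chi_i-\psi_i\gamma_i$ satisfies $\E[\Delta_i\mid w_i]=0$.
\end{lemma}
\begin{proof}
We omit the index $i$. Let $f$ be smooth and compactly supported, and let $G(y)=\E[f(w)\mid y]$. By the symmetry between $\nu$ and $\gamma$, followed by Gaussian integration by parts in $\gamma$ (Stein's identity),
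\[
-G'(y)=\E[wf'(w)\mid y]=\E[s(1+2\nu)f'(w)\mid y]=\E[(1+2\nu)\gamma f(w)\mid y].
\]
Integrating by parts in $y$ gives $\E[a(y)(1+2\nu)\gamma f(w)]=\E[a'(y)G(y)]=\E[(s-\chi)f(w)]$. The same symmetry gives $\E[2s\gamma f(w)]=\E[(w-s)f(w)]$. Adding the two identities yields $\E[\Delta f(w)]=0$.
\end{proof}

\subsection{Ordinary and exceptional records}
Fix a record of length $t$. Let $v_j=(s_iq_j(x_i)/\sqrt m)_{i\in[m]}$ and $B=DJ/\sqrt m$. Then $\|v_j\|\le1$, and $\theta_j$ is an affine function of $\gamma$ with gradient $Bv_j$.

\paragraph{Directions that are queried often.}
Let $\Pi_1=0$. Inductively, let $\tilde v_j=(I-\Pi_j)v_j$, and let $\Pi_{j+1}$ be the orthogonal projection onto the eigenspaces of $\sum_{j'\le j}\tilde v_{j'}\tilde v_{j'}^\top$ with eigenvalue at least $\Gamma$. Adding $\tilde v_j\tilde v_j^\top$ leaves this matrix unchanged on the range of $\Pi_j$, and increases its norm on the orthogonal complement by at most $1$. Hence the ranges of the $\Pi_j$ are nested, and
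\begin{equation}\label{eq:norm}
\Bigl\|\sum_{j\le t}\tilde v_j\tilde v_j^\top\Bigr\|\le\Gamma+1 .
\end{equation}
Let $\Pi$ be the orthogonal projection onto the span of the range of $\Pi_t$ and the vector $(\psi_iq_t(x_i))_i$. The matrix in~\eqref{eq:norm} has trace at most $k$, so $\Pi$ has rank at most $k/\Gamma+1\le m/\lambda^4+1$.

\paragraph{Two sequences of shifts.}
The first sequence is
\[
\delta_j=B\ip{\tilde v_j}{F},\qquad\text{where }F=\kappa\,\Pi(\gamma+\zeta).
\]
For the second, let $\mu_j=\mu(o_j-\theta_j)$, and predict $\mu_j$ by the Widrow--Hoff rule (see~\cite{CLW96}). That is, start from $M_0=0$, let $\alpha_j$ be $\ip{\tilde v_j}{M_{j-1}}/\Gamma$ truncated to $[-1,1]$, and let $M_j=M_{j-1}+(\mu_j-\alpha_j)\tilde v_j$. Set
\[
\delta'_j=-u\alpha_j/(4C).
\]

\begin{definition}\label{def:ordinary}
A record is \emph{ordinary} if it satisfies the following conditions, and \emph{exceptional} otherwise.
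\begin{enumerate}
\item[(O1)] $|w_i|\le\lambda s_i$ for all $i$, $\ \|\gamma+\zeta\|\le2\sqrt m$, $\ \|\psi\|\le5\sqrt m$, and $\ |\sum_i\chi_i-m/J|\le m/\lambda$.
\item[(O2)] $|o_t-\theta_t|\le2\lambda$, $\ \|\Pi\zeta\|^2\le m/\lambda$, and $\ |\sum_i\Delta_iq_t(x_i)|\le m/\lambda$.
\item[(O3)] $\prod_{j\le t}g(r_j)\ge2^{-H/4}$.
\item[(O4)] For both $\varepsilon=\delta$ and $\varepsilon=\delta'$,
\[
\sum_{j\le t}\ln\frac{g(r_j)}{g(r_j-\varepsilon_j)}\le\sum_{j\le t}\bigl(\varepsilon_j\mu_j+C\varepsilon_j^2/u\bigr)+\lambda .
\]
\end{enumerate}
\end{definition}

The definition does not refer to $\PP$. Note that $|\delta'_j|\le u$, and that under (O1),
\begin{equation}\label{eq:shift}
|\delta_j|\le B\|F\|\le2DJ\kappa\le u .
\end{equation}

\subsection{Exceptional records are hard to find}
An algorithm with \emph{evaluation access} to a table may submit any record and receive its last output.

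\begin{lemma}\label{lem:hard}
An algorithm that makes $Q\ge1$ evaluations of a random table outputs an exceptional record with probability at most $Q^22^{-\Omega(\lambda)}$.
\end{lemma}
\begin{proof}
At the price of $k$ more evaluations, assume that the algorithm evaluates all prefixes of its record. Factors of $\poly(n)$ are absorbed in $2^{-\Omega(\lambda)}$. The algorithm uses at most $Q+1$ pairs $(S,\sigma)$, and two of them share a tape with probability at most $(Q+1)^22^{-\lambda}$. We may therefore give each pair its own tape. By a union bound, it suffices to bound the probability that the record is exceptional and uses the $e$-th pair encountered, for a fixed $e$. The state and the tape of this pair are fresh.

Condition (O1) fails with probability $2^{-\Omega(\lambda)}$ by standard concentration bounds. The first part of (O2) holds if $|\tau_h|,|\xi_h|\le\lambda$ for all evaluated histories, which fails with probability $O((Q+k)e^{-\lambda})$.

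The algorithm's view depends on the weight variables only through $w$. In particular, $\zeta$ is independent of $\Pi$, so a chi-square tail bound gives the second part of (O2). Furthermore, given $w$ and the view, the values $q_t(x_i)$ are fixed, and the $\Delta_i$ are independent with mean zero by Lemma~\ref{lem:weights}. Thus
\[
\E\exp\Bigl(\pm\frac1{\sqrt m}\sum_i\Delta_iq_t(x_i)\Bigr)\le\E\prod_i\Bigl(1+\frac1m\E\bigl[\Delta_i^2e^{|\Delta_i|/\sqrt m}\mid w_i\bigr]\Bigr)=O(1),
\]
since the $w_i$ are independent and $|\Delta_i|=O(1+\nu_i^2+\gamma_i^2)$. So the third part of (O2) fails with probability $O(e^{-\sqrt m/\lambda})$.

Finally, condition on the view and on all weight variables, and assume (O1). This fixes $\delta$, $\delta'$, and the $\mu_j$. The view constrains each pair $(\tau_h,\xi_h)$ only through its own output. Hence $r_1,\dots,r_t$ are independent, and $r_j$ has density proportional to $g(r)e^{-|r+o_j-\theta_j|}$. By Lemma~\ref{lem:round}, \eqref{eq:shift}, and Markov's inequality, (O4) fails with probability at most $2e^{-\lambda}$. In the same way, $\prod_jg(r_j)^{-1/2}\le e^{Cuk+\lambda}$ except with probability $e^{-\lambda}$. This gives (O3), as $uk+\lambda=o(H)$.
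\end{proof}

\subsection{Ordinary records are accurate}
A \emph{strategy} is an arbitrary function that maps the previous outputs to the next query. We say that it \emph{wins} if, for some $t\le k$, the record formed by its first $t$ queries is ordinary and $|o_t/D-q_t(\PP)|>0.04$. We first consider an idealized layer, whose state is drawn afresh instead of being read from the table.

\begin{lemma}\label{lem:ideal}
Fix any tapes, any distribution $\PP$, and any strategy. If $S\sim\PP^m$ and the state is drawn independently, then the strategy wins with probability $2^{-\Omega(\lambda)}$.
\end{lemma}
\begin{proof}
By a union bound, we may fix $t$.

\paragraph{Two likelihood ratios.}
Condition on $S$, the choice of tape, and $(y,\nu)$. The queries and the projections are then functions of the outputs $o=(o_1,\dots,o_t)$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^m$, and define
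\[
\Lambda'=\prod_{j\le t}\frac{g(r_j-\delta'_j)}{g(r_j)},\qquad
\Lambda=\frac{\varphi(\gamma-F)\varphi(\zeta+F)}{\varphi(\gamma)\varphi(\zeta)}\prod_{j\le t}\frac{g(r_j-\delta_j)}{g(r_j)} .
\]
We claim that both have expectation $1$. For $\Lambda'$, this holds because $\delta'_j$ is determined by $\gamma$ and $o_1,\dots,o_{j-1}$, so each factor has conditional mean $1$.

For $\Lambda$, let $z=\gamma+\zeta$, and write $\tau_j$ for the tape entry in round $j$. The vector $F$ depends only on $(z,o)$, and $\theta_j(\gamma)-\delta_j=\theta_j(\gamma-F+\kappa\Pi_jz)$, since $\Pi_jF=\kappa\Pi_jz$. For fixed $(z,o)$, substitute $\gamma'=\gamma-F$. This gives
\[
\E\Lambda=\iint\varphi(\gamma')\varphi(z-\gamma')\sum_o\prod_{j\le t}g\bigl(\theta_j(\gamma'+\kappa\Pi_jz)+\tau_j-o_j\bigr)\,d\gamma'\,dz .
\]
The function $\theta_j(\cdot)$, the projection $\Pi_j$, and $\tau_j$ depend only on $o_1,\dots,o_{j-1}$. Summing over $o_t,\dots,o_1$ in this order shows that the inner sum is $1$, which proves the claim.

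Hence $\Lambda,\Lambda'\le e^\lambda$ except with probability $2e^{-\lambda}$. In the next two steps we assume this, and also that the record is ordinary.

\paragraph{The outputs have little bias.}
Condition (O4) for $\delta'$ and the bound on $\Lambda'$ give
\begin{equation}\label{eq:unbiased}
\sum_j\alpha_j\mu_j\le\frac14\sum_j\alpha_j^2+\frac{8C\lambda}u .
\end{equation}
Since $|\mu_j|\le1$, we have $(\mu_j-\alpha_j)\ip{\tilde v_j}{M_{j-1}}\le\Gamma\alpha_j(\mu_j-\alpha_j)$, whether or not $\alpha_j$ was truncated. Thus $\|M_j\|^2-\|M_{j-1}\|^2\le2\Gamma\alpha_j(\mu_j-\alpha_j)+4$. Summing over $j$ and using~\eqref{eq:unbiased},
\[
\|M_t\|^2+\Gamma\sum_j\alpha_j^2=O(\Gamma\lambda/u+k)=O(m^2/\lambda^8).
\]
As $\sum_j\mu_j\tilde v_j=M_t+\sum_j\alpha_j\tilde v_j$, it follows from~\eqref{eq:norm} that $\|\sum_j\mu_j\tilde v_j\|=O(m/\lambda^4)$.

\paragraph{The last query has little correlation with the weights.}
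By the last bound, \eqref{eq:norm}, and~\eqref{eq:shift},
\[
\sum_j\delta_j\mu_j\le B\|F\|\cdot O(m/\lambda^4)=O(\lambda),\qquad\sum_j\delta_j^2/u\le(\Gamma+1)u=O(\lambda).
\]
The logarithm of the Gaussian factor of $\Lambda$ is
\[
\ip{\gamma-\zeta}{F}-\|F\|^2=\kappa\bigl(\|\Pi\gamma\|^2-\|\Pi\zeta\|^2\bigr)-\|F\|^2,
\]
and $\|F\|^2\le4\kappa^2m\le1$. So (O2) and (O4) give $\lambda\ge\ln\Lambda\ge\kappa(\|\Pi\gamma\|^2-m/\lambda)-O(\lambda)$. That is, $\|\Pi\gamma\|^2=O(m/\lambda)$.

The vector $(\psi_iq_t(x_i))_i$ lies in the range of $\Pi$ and has norm at most $5\sqrt m$. Therefore $|\sum_i\psi_i\gamma_iq_t(x_i)|=O(m/\sqrt\lambda)$. Let $Z=\{i:\chi_i>0\}$. Recall that $w_i=\chi_i+\psi_i\gamma_i+\Delta_i$. Using (O1), (O2), and $J=o(\sqrt\lambda)$, we obtain
\begin{equation}\label{eq:holdout}
\frac{o_t}D=\frac Jm\sum_i\chi_iq_t(x_i)\pm o(1)=\frac1{|Z|}\sum_{i\in Z}q_t(x_i)\pm o(1).
\end{equation}

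\paragraph{The points in $Z$ are a holdout.}
Now fix the choice of tape and weight variables satisfying (O1), and let $S$ be random. For $i\in Z$ we have $|w_i|\le3\lambda n^{-10}$. Replacing these weights by zero changes each $\theta_j$ by at most $3\lambda^4n^{-10}$. Since $\ln g$ is $(1/u)$-Lipschitz, it changes the probability of any output sequence, given $S$, by a factor of at most $2$. After the replacement, $q_t$ is independent of $(x_i)_{i\in Z}$. By Hoeffding's inequality, the average in~\eqref{eq:holdout} is therefore within $0.01$ of $q_t(\PP)$, except with probability $e^{-\Omega(m/J)}$. Outside the events we have excluded, an ordinary record has error at most $0.01+o(1)$.
\end{proof}

Next we show that an $H$-bit seed is as good as a fresh state, even for a strategy that depends on the whole table. A \emph{transcript} is a string listing a block, a history, the values of its queries on the block, and the outputs.

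\begin{lemma}\label{lem:seed}
With probability $1-O(e^{-n})$, a random table has the following property. For every $\PP$ and every strategy, when $S\sim\PP^m$ and $\sigma$ is uniform, the probability of winning with a transcript of length at most $2^\lambda$ is $2^{-\Omega(\lambda)}$.
\end{lemma}
\begin{proof}
Fix the tapes. For a transcript $X$, let $p(X)$ be the probability that a fresh state produces the listed outputs and makes the record ordinary. Let $\hat p(X)$ be the fraction of seeds whose state in the table does so. Then $2^H\hat p(X)$ is binomial, and a binomial variable exceeds twice its mean by $x$ with probability at most $e^{-x}$. By a union bound over all strings, with probability $1-O(e^{-n})$,
\begin{equation}\label{eq:dominate}
\hat p(X)\le2p(X)+(|X|+n)2^{-H}\qquad\text{for all }X,
\end{equation}
and $\hat p(X)=0$ whenever $p(X)=0$.

Fix a strategy and a block, and consider their transcripts with $t$ queries and $p(X)>0$. By (O1) and (O3), each has probability at least $2^{-H/4}$ under some tape and some $w\in[-\lambda,\lambda]^m$. Rounding $w$ to multiples of $n^{-10}$ changes this probability by a factor of at most $2$. For each tape and rounded $w$, the probabilities sum to at most $1$. So the number of these transcripts is at most $2^\lambda n^{O(m)}2^{H/4+1}\le2^{H/2}$, as $m\log n=o(H)$.

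Now sum~\eqref{eq:dominate} over those transcripts of length at most $2^\lambda$ whose last estimate has error above $0.04$, over all $t\le k$, and average over $S$. By Lemma~\ref{lem:ideal}, the result is at most $2k\cdot2^{-\Omega(\lambda)}+k(2^\lambda+n)2^{-H/2}=2^{-\Omega(\lambda)}$.
\end{proof}

\subsection{The oracle, proof of Theorem~\ref{thm:oracle}}
For each large $n$ and each $\ell\in[L]$, where $L=\lceil\ln n\rceil$, draw an independent table $\TT_{n,\ell}$. Call this table \emph{open at $T$} if $n^\ell\le T$. The oracle has two parts.
\begin{itemize}
\item $\Eval(1^n,R_1,\dots,R_\ell)$ checks, for $i=1,\dots,\ell-1$ in order, whether the record $R_i$ is exceptional for $\TT_{n,i}$. It returns $\bot$ at the first ordinary record. If there is none, it returns the last output of $R_\ell$ in $\TT_{n,\ell}$, truncated to $[-n,n]$.
\item $\Inv(1^T,f,y)$ takes an oracle circuit $f$ of size less than $T$. It runs $f$ on every input, and aborts a run just before $\Eval$ would consult a table that is not open at $T$. It returns the first input whose run is not aborted and outputs $y$, or $\bot$ if there is none.
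\end{itemize}
The queries in a record may contain oracle gates, which $\Eval$ evaluates recursively. We require calls to $\Eval$ to be padded by a factor of $2m$. The calls directly nested in such a call then have at most half its length in total. Thus the oracle is well defined, and an algorithm with running time $T$ makes $O(T)$ calls, counting those nested in $\Eval$. Oracle gates do not affect Lemma~\ref{lem:hard}, whose proof needs only that a given history always has the same values on a given block. By induction on $T$, the answers of $\Inv(1^T,\cdot,\cdot)$ depend only on the tables that are open at $T$.

\begin{lemma}\label{lem:closed}
Let $n^\ell>T$. Over the choice of the oracle, the probability that an algorithm with running time $T$ submits a record that $\Eval$ finds exceptional for $\TT_{n,\ell}$, in a direct or nested call, is at most $T^{O(1)}2^{-\Omega(\lambda)}$.
\end{lemma}
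\begin{proof}
Fix all other tables. This fixes the answers to all calls to $\Inv$. Until the first such submission, we can simulate the algorithm with evaluation access to $\TT_{n,\ell}$, by treating every record as ordinary for this table. Apply Lemma~\ref{lem:hard} to each of the $O(T)$ submitted records.
\end{proof}

\subsubsection{There are no one-way functions}
Consider a polynomial-time oracle function and an input length. Let $f$ be its circuit, and let $T$ be a polynomial that exceeds the input length, the size of $f$, and the time needed to evaluate $f$. For each $n\le T$, let $\ell(n)$ be the least integer with $n^{\ell(n)}>T$. All tables $\TT_{n,\ell}$ with $\ell\le\ell(n)$ are open at $T^2$.

A later table exists only if $\ell(n)<L$. In that case $\ln T\le\lceil\ln n\rceil^2=o(\lambda)$, so for large $T$ the bound of Lemma~\ref{lem:closed} is at most $T^{-5}$. Moreover, a later table is consulted only after an exceptional record for $\TT_{n,\ell(n)}$ is submitted. Hence, except with probability $T^{-4}$ over the oracle and a uniform $x$, the computation of $f(x)$ consults only tables that are open at $T^2$. Whenever this is so, $\Inv(1^{T^2},f,f(x))$ returns a preimage.

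By Markov's inequality and the Borel--Cantelli lemma, for almost every oracle, this inverter succeeds with probability at least $1-1/T$ on all large input lengths. There are countably many polynomial-time oracle machines, so almost surely none of them computes an infinitely-often one-way function.

\subsubsection{The mechanism}
The mechanism uses disjoint blocks $S_0,S_1,\dots,S_L$ of its sample, and uniform seeds $\sigma_1,\dots,\sigma_L$. This is $o(n)$ points and $LH=o(n)$ random bits. By Lemma~\ref{lem:extract}, it suffices to show that it fails with probability $o(1)$.

The mechanism starts at layer $\ell=1$. It keeps a record $R_\ell$, which consists of $S_\ell$, $\sigma_\ell$, and the queries passed to layer $\ell$. On a query $q$, it appends $q$ to $R_\ell$ and computes $o=\Eval(1^n,R_1,\dots,R_\ell)$. If $o/D$ is within $0.05$ of the mean of $q$ on $S_0$, it answers $o/D$. Otherwise it \emph{abandons} the layer, increments $\ell$, and tries the same query again. It gives up if it receives $\bot$ or runs out of layers.

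Fix an efficient analyst, and an integer $c$ such that the entire game runs in time $n^c$. Almost surely, all tables for all large $n$ have the property in Lemma~\ref{lem:seed}. For almost every oracle, each of the following then holds with probability $1-o(1)$.
\begin{enumerate}
\item \emph{The mean of every query on $S_0$ is within $0.01$ of its true mean.} Indeed, once everything else is fixed, the queries depend on $S_0$ only through the times at which layers are abandoned. There are at most $(k+1)^L$ possibilities, so Hoeffding's inequality and a union bound apply.
\item \emph{Every estimate with error above $0.04$ comes from an exceptional record.} Indeed, once the oracle and everything except $(S_\ell,\sigma_\ell)$ are fixed, the queries passed to layer $\ell$ are chosen by a strategy, and Lemma~\ref{lem:seed} applies.
\item \emph{No record is found exceptional for $\TT_{n,c+1}$.} This follows from Lemma~\ref{lem:closed}, applied to the entire game, together with Markov's inequality and the Borel--Cantelli lemma.
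\end{enumerate}
By the first item, every answer has error at most $0.06$, and every abandoned layer ends with an error above $0.04$. By the second, every abandoned record is exceptional, so the mechanism never receives $\bot$. By the third, layer $c+1$ is never abandoned, as the next call would find its record exceptional. Since $L\ge c+2$ for large $n$, all $k$ answers are valid.

There are countably many efficient analysts, so almost every oracle has both properties claimed in Theorem~\ref{thm:oracle}. \qed

\appendix
\section{Positive result from one-way functions}\label{app:positive}

The arguments in this appendix follow~\cite[Appendix~A]{CKM26}. We include them to obtain the parameters stated above.

\begin{proof}[Proof of Lemma~\ref{lem:extract}]
Split the first half of the sample into $\lfloor n/4\rfloor$ pairs. Each pair of distinct points yields one bit, indicating which of the two is lexicographically smaller. Given the set of such pairs, these bits are uniform and independent. If there are enough of them, use them to run the given mechanism on the second half. Otherwise, answer each query $q$ by $q(x_1)$.

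Let $\rho$ be the probability that two independent samples differ. If $\rho\ge10^{-3}$, then there are enough bits with probability $1-o(1)$. If $\rho<10^{-3}$, then since $\rho=\E[1-\PP(x_1)]$, Markov's inequality gives $\PP(x_1)\ge0.9$ with probability at least $0.99$. In that case $q(x_1)$ is a valid answer to every query.
\end{proof}

\begin{lemma}[{\cite[Corollary 1.3]{DK22}}, for constant accuracy and confidence]\label{lem:DK}
There are a constant $c>0$ and a randomized mechanism that, for all large $n$, given $n$ samples, answers $cn^2$ adaptive queries of any analyst to within $0.01$ with probability at least $0.99$.
\end{lemma}

This mechanism adds independent noise with an explicit smooth density to the empirical means. We round its answers to multiples of $0.01$. The distribution of each rounded answer can then be computed to any inverse-polynomial precision by numerical integration. This gives an efficient mechanism with $\poly(n)$ random bits, error $0.02$, and failure probability $0.02$.

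\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implication $(2)\Rightarrow(3)$ is immediate, and $(3)\Rightarrow(1)$ follows from Theorem~\ref{thm:attack}. Assume (1). By~\cite{HILL99}, there are generators of any polynomial stretch that fool each efficient distinguisher on infinitely many seed lengths. Run the mechanism above on $\lfloor n/2\rfloor$ points, with coins generated from a seed of length $\lfloor\sqrt n\rfloor$.

Suppose that some efficient analyst makes this mechanism fail with probability above $0.05$ for all large $n$. Consider the following distinguisher, which takes $n$ to be the square of the seed length. It simulates the game, using its input as the mechanism's coins. It estimates each $q(\PP)$ to within $0.01$ from fresh samples, and accepts if some answer is more than $0.05$ away from its estimate. It accepts a uniform string with probability at most $0.02+o(1)$, and a pseudorandom string with probability at least $0.05-o(1)$. This contradicts the security of the generator.

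So, for each efficient analyst, the failure probability is at most $0.05$ for infinitely many $n$. Lemma~\ref{lem:extract} now gives (2).
\end{proof}

\end{document}
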